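# Causal Graphs for Planning with One Precondition and One Postcondition: Minor-Closed Classes and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Bäckström and Jonsson proved that planning is **NP**-hard for every SP-closed class of causal graphs with unbounded components, even for operators with two preconditions and one postcondition. Just one of their basic reductions, the one for out-stars, manages with a single precondition. We ask which causal graphs remain hard when every operator has at most one precondition and one postcondition, and domain sizes are unrestricted. We answer this for all classes closed under connected minors, where cyclic minors of acyclic graphs may be left out. Planning is **NP**-hard if the class contains all out-stars, all brooms, all bypasses, all directed cycles or all two-way paths. Otherwise it is solvable in polynomial time. In particular, in-stars, directed paths and fences become tractable. The role of component size is taken over by a new parameter, the trunk size, together with treewidth. For acyclic classes of bounded treewidth we also treat the case without closure. Polynomial growth of the trunk size rules out tractability unless the polynomial hierarchy collapses, and subpolynomial growth rules out **NP**-hardness unless the exponential time hypothesis fails.

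## 1. Introduction

We begin with the known results that lead to our question and then summarise the answer.

### 1.1 Background

The causal graph of a planning instance records which variables depend on which. Chen and Giménez (2010) showed that, under an assumption from parameterised complexity, a class of causal graphs is tractable exactly when its weakly connected components have bounded size. Bäckström and Jonsson (2013) sharpened the negative half to **NP**-hardness for SP-closed classes, that is, classes closed under taking in-star and out-star subgraphs and contractions of polypath subgraphs. Their proof rests on four hard families: in-stars and out-stars (Domshlak & Dinitz, 2001), directed paths (Giménez & Jonsson, 2009), and fences.

Tractability for large components must therefore come from further restrictions, and the usual one is a bound on the domain size. Examples are binary polytrees with one prevail condition per operator (Katz & Domshlak, 2008), and bounded domains combined with bounded up- or down-depth or with polytrees of bounded depth (Bäckström, Jonsson, & Ordyniak, 2018a, 2018b).

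Bäckström and Jonsson also count the conditions of their operators. Their main theorems hold for two preconditions and one postcondition, while their reduction for out-stars needs only one of each. Call an operator *simple* if it has one postcondition and at most one precondition, where a precondition on the changed variable also counts. Are the other three families hard for simple operators? If not, is the out-star the only source of hardness?

Simple operators have mainly been studied in the propositional case, with no restriction on the causal graph. Bylander (1994) proved that planning is then **NP**-hard, but tractable for a bounded number of goals. Edelkamp, Fink, Gregor, Jonsson, and Nebel (2026) study the length of shortest plans. We know of no classification of causal graphs for these operators.

### 1.2 Our Contributions

Both questions have negative answers. All results below concern simple operators, with no bound on the domain sizes or the number of goals.

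We first exhibit four new hard families: brooms, bypasses, directed cycles and two-way paths. We then define the trunk size of a graph and show that planning is polynomial when trunk size and treewidth are bounded (Theorem 13). The difficulty is that a long directed path can act as a queue with exponentially many possible contents.

Our main result, Theorem 16, says that these results are exhaustive for *weakly minor-closed* classes. Such a class either contains one of the five hard families or is covered by the algorithm. The theorem applies to every minor-closed class, and also to the class of its acyclic members.

Finally, we show that every acyclic graph of large trunk size can encode a satisfiability problem of polynomially related size. This gives a classification by growth rate for acyclic classes of bounded treewidth (Theorem 18). It also shows that, under the exponential time hypothesis (ETH), SP-closure is too weak to give a dichotomy for simple operators.

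Sections 2 and 3 contain definitions. Section 4 gives the reductions and Section 5 the algorithm. Section 6 proves the dichotomy, Section 7 treats classes without closure, and Section 8 discusses what remains open.

## 2. Preliminaries

Our notation mostly follows Bäckström and Jonsson (2013).

### 2.1 Planning

An instance is a tuple $\Pi=(V,\mathsf{init},\mathsf{goal},A)$, and $N$ denotes its size. Each variable in $V$ has an explicitly listed finite domain, $\mathsf{init}$ is a total state and $\mathsf{goal}$ is a partial state. A *fact* is an equation $v=x$. An operator $\langle f;g\rangle\in A$ is applicable when the fact $f$ is true. It makes the fact $g$ true and leaves the other variables unchanged. A *plan* is a sequence of operators, called *steps*, that are applicable in turn and lead from $\mathsf{init}$ to a state satisfying $\mathsf{goal}$.

An operator that sets $v=y$ without a precondition can be replaced by the operators $\langle v=x;v=y\rangle$ for all $x$. We thus assume that every operator has exactly one precondition.

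The operator $\langle u=x;v=y\rangle$ is *internal* if $u=v$, and is otherwise *on the edge* $(u,v)$. These edges form the *causal graph* $CG(\Pi)$. For an isomorphism-closed class $\mathcal C$ of graphs, $\mathsf{PlanExist}_1(\mathcal C)$ asks whether an instance with simple operators and causal graph in $\mathcal C$ has a plan.

The following is a variant of Lemma 17 of Bäckström and Jonsson (2013).

**Proposition 1.** *If $CG(\Pi)$ is a subgraph of $G$, then an instance with causal graph $G$ that is solvable if and only if $\Pi$ is solvable can be constructed in polynomial time.*

*Proof.* Add the missing variables, give every variable a new non-initial value $\star$, and add $\langle u=\star;v=\star\rangle$ for every edge $(u,v)$ of $G$. No new operator is ever applicable. □

A *formula of order $n$*, where $n\ge2$, is a 3SAT formula with $n$ variables and $n$ clauses. Any 3SAT formula can be given this form by adding unused variables or repeating clauses. ETH implies that such formulae cannot be decided in time $2^{o(n)}$ (Impagliazzo, Paturi, & Zane, 2001).

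### 2.2 Graphs

Graphs are directed and have no loops. We write $U(G)$ for the underlying simple undirected graph and $\mathsf{tw}(G)$ for its treewidth. *Connected* means weakly connected, and a *strong component* is a strongly connected component. An edge of $U(G)$ is *two-way* if $G$ contains it in both directions. A directed edge of a connected graph is a *bridge* if deleting it disconnects the graph.

A *source* has no incoming edges and a *sink* has no outgoing edges. An *out-tree* is a rooted tree directed away from the root, and its *leaves* are its childless vertices. In an acyclic graph, the *height* of a vertex is the length of a longest directed path starting there. Height decreases strictly along every edge.

A *minor* is obtained from a subgraph by contracting edges. Equivalently, $H$ is a minor of $G$ if the vertices of $H$ can be represented by disjoint connected sets in $G$ such that every edge of $H$ is represented by an edge in the same direction between the corresponding sets.

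### 2.3 Special Graph Types

A *polytree* is an orientation of a tree and a *polypath* is an orientation of a path. Directed paths and fences are polypaths. For $m\ge3$, we define the following graphs.

- The *out-star* $S^{\rm out}_m$ has edges from one centre to $m$ sinks. Reversing them gives an *in-star*.
- The *broom* $B_m$ has a directed path $p_1,\dots,p_m$ and $m$ further vertices, each with an edge to $p_1$.
- The *bypass* $Y_m$ has a directed path $u,q_1,\dots,q_m,p_1,\dots,p_m$ and the extra edge $(u,p_1)$.
- $dC_m$ is the directed cycle on $m$ vertices.
- The *two-way path* $bP_m$ is the path on $m$ vertices with all edges two-way.

The corresponding classes are $\mathbf S^{\rm out}$, $\mathbf B$, $\mathbf Y$, $\mathbf{dC}$ and $\mathbf{bP}$. Each of these graphs is a minor of the later members of its class.

## 3. Traces and Trunks

With one precondition, every fact has a single line of causes. This underlies Bylander's (1994) algorithm for boundedly many goals and the overlap trees of Edelkamp et al. (2026).

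Let $a_1,\dots,a_\ell$ be a plan and let $f$ be a goal fact. The *trace* $f_0,\dots,f_\ell$ of $f$ is defined backwards from $f_\ell=f$. If $a_i$ writes the variable of $f_i$, then $f_{i-1}$ is the precondition of $a_i$, and the trace *uses* this step. Otherwise $f_{i-1}=f_i$. Thus $f_i$ is true after $i$ steps.

**Lemma 2.** *Let $S$ be a strong component of $CG(\Pi)$ from which at most $k$ vertices are reachable, including those of $S$. A shortest plan has at most $k$ steps on edges entering $S$.*

*Proof.* Delete all steps not used by a trace. By induction on $i$, the $i$th fact of each trace remains true at the corresponding time, so we still have a plan. Hence a shortest plan has no unused steps. A trace moves along edges of the causal graph. It enters $S$ at most once, and only if its goal variable is reachable from $S$. □

If $CG(\Pi)$ is acyclic, a shortest plan thus has at most $|V|^2$ non-internal steps. During a stretch of internal steps, no variable repeats a value. The acyclic case is therefore in **NP**.

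Lemma 2 suggests that we measure only the part of the graph that has many descendants.

**Definition 3.** A vertex of $G$ is *$k$-heavy* if more than $k$ vertices are reachable from it, including itself, and *$k$-light* otherwise. A *$k$-trunk* is a connected component $K$ of the subgraph induced by the $k$-heavy vertices. Its *exits* are its out-neighbours outside $K$.

A vertex of a connected graph $K$ is a *relay* if it has exactly one incoming and one outgoing edge in $K$, and both are bridges of $K$. The *reduced size* of a trunk is the number of its exits plus the number of its non-relay vertices. Finally, $\mathsf{trunk}(G)$, the *trunk size*, is the least $k\ge1$ such that all $k$-trunks have reduced size at most $k$.

The trunk size can be computed in polynomial time by trying each $k$. Predecessors of heavy vertices are heavy, so no edge enters a trunk from outside.

In-stars have trunk size at most 2. A trunk in a polypath contains no sink of the polypath, so it has at most three non-relays and two exits. Polypaths therefore have trunk size at most 5.

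## 4. Basic Constructions

This section proves hardness for the four new families. The cyclic and the acyclic families need different techniques.

### 4.1 Directed Cycles and Two-Way Paths

An *agent* on $G$ has a finite set of configurations, each located at a vertex, including a start and a target. It also has a set of moves between configurations, each of which stays at a vertex or follows an edge. Consider agents with disjoint sets of configurations, distinct start vertices and distinct target vertices. We form an instance in which the values of a vertex are a blank and the configurations located there. The operators are the moves, the initial state consists of the starts and blanks, and the goal consists of the targets.

**Lemma 4.** *This instance is solvable if and only if the agents can reach their targets, one move at a time, without two of them ever sharing a vertex.*

*Proof.* Such a sequence of moves keeps the current configuration of every agent true, so it is a plan. Conversely, consider the traces in a plan. The trace of an agent's target consists of configurations of that agent, and must begin at its start. Distinct facts that are true simultaneously have distinct variables. Hence the traces never share a vertex, and each step moves at most one of them. □

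The next proof uses the prime encoding of Stockmeyer and Meyer (1973).

**Lemma 5.** *$\mathsf{PlanExist}_1(\mathbf{dC})$ is **NP**-hard.*

*Proof.* Let $F$ be a formula of order $n$. A number $z$ encodes the assignment in which variable $i$ is true exactly when the $i$th prime divides $z$. Let $M_j$ be the product of the at most three primes for clause $j$. It is polynomial in $n$.

Use the directed cycle $0,1,\dots,n$. Agent $j$, for $1\le j\le n$, starts at vertex $j$ and counts its distance travelled, $\delta_j$, modulo $(n+1)M_j$. It can enter its target, by a final stationary move, when $\delta_j=(n+1)z$ for some $z$ satisfying clause $j$.

Agents cannot overtake each other, so $\delta_1\le\dots\le\delta_n\le\delta_1+1$ at all times. At the end all $\delta_j$ are multiples of $n+1$, and hence equal. One number $z$ thus satisfies all clauses. Conversely, given such a $z$, move the agents in the order $n,\dots,1$, and do this $(n+1)z$ times. Lemma 4 completes the proof. □

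On a path we store bits in the turning points of a widening zigzag. This shape was suggested by the typical sequences of Bodlaender and Kloks (1996).

**Lemma 6.** *$\mathsf{PlanExist}_1(\mathbf{bP})$ is **NP**-hard.*

*Proof.* Let $F$ have order $n$, and use the two-way path on the integers $1-2n,\dots,5n+1$. Agent $j$, for $1\le j\le n$, starts at $j$, and $\delta_j$ denotes its position minus $j$. In round $t=1,\dots,2n$ it chooses a bit $b^j_t$, walks right until $\delta_j=2t+b^j_t$, and then walks left until $\delta_j=-t$. It must choose $b^j_{2i}=1-b^j_{2i-1}$. After the last round it can enter its target if $(b^j_1,b^j_3,\dots,b^j_{2n-1})$ satisfies clause $j$. A configuration stores the position, round, direction and current bit, and a flag for the clause. The construction is thus polynomial.

If $F$ is satisfiable, all agents choose the same satisfying assignment and move together, with the foremost agent moving first.

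Conversely, every solution has $\delta_1\le\dots\le\delta_n$ at all times. Consider the moment when agent $j<n$ reaches its right turning point in round $t$. So far $\delta_j$ has stayed above $-t$, and therefore so has $\delta_{j+1}$. Agent $j+1$ has thus not completed round $t$, which gives
$$2t+b^j_t=\delta_j\le\delta_{j+1}\le 2t+b^{j+1}_t.$$
Hence $b^j_t\le b^{j+1}_t$ for all $t$. The bits come in complementary pairs, so equality holds throughout. The common assignment satisfies $F$, and Lemma 4 applies. □

### 4.2 Acyclic Graphs

We state the acyclic reductions in the generality needed in Section 7.

**Definition 7.** Let $H$ be acyclic and let $n\ge2$. Call a vertex *high* if its height is at least $2n^4$. An *$n$-witness* in $H$ is one of the following.

- **(W1)** An out-tree with at least $n$ leaves.
- **(W2)** A set of $n$ sources, an auxiliary undirected tree on this set and, for each tree edge, a high vertex reachable from both its ends.
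- **(W3)** A directed path $Q=q_1,\dots,q_n$, distinct sources $u_0,\dots,u_d$ with $0\le d<n$, and high vertices $z_0,\dots,z_d$ from which $Q$ is unreachable, with the following paths. For $1\le j\le d$, there are paths avoiding $Q$ from both $u_{j-1}$ and $u_j$ to $z_j$. There is a path avoiding $Q$ from $u_d$ to $z_0$, and a path from $u_0$ to $z_0$ that has $Q$ as an interior subpath. All these paths are directed.

As in the fence construction of Bäckström and Jonsson (2013), we will force several sources to choose the same bits. With simple operators, no variable can compare two of its inputs, so the goal has to make the comparisons. In (W3), $Q$ serves as a queue, somewhat as in the shuffle reduction of Buss and Soltys (2014).

**Lemma 8.** *Given a formula $F$ of order $n$, a graph $G$, and an $n$-witness in an acyclic subgraph of $G$, we can construct in polynomial time an instance with causal graph $G$ that is solvable if and only if $F$ is satisfiable.*

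*Proof.* By Proposition 1, it suffices to use a subgraph of $G$. We first describe two building blocks.

A *dispenser* is a variable $u$ that runs once through a bit string $\beta_u$ of prescribed length, and is written only by internal operators. The string is divided into blocks of $n$ bits, each viewed as an assignment, and a block may be required to satisfy a given clause. The values are an initial value, a goal value, and triples $(i,b,\varphi)$. In such a triple, $u$ *shows* $(i,b)$, meaning that $\beta_u(i)=b$. The flag $\varphi$ records whether the clause of the current block has been satisfied. The operators increase $i$ by one, and finally enter the goal value. They can leave a block only if its requirement is met.

A *token* $\tau$ is a value with its own target vertex, where the goal requires that value. A *route* for $\tau$ is a directed path from a dispenser to the target, with a label $(i,b)$. Operators on its first edge set the second vertex to $\tau$ when the dispenser shows the label. Each later edge $(v,v')$ has the operator $\langle v=\tau;v'=\tau\rangle$. Variables other than dispensers start with a blank. In any plan, every token must thus have a route whose label is shown at some time.

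*Case (W1).* Make the root a dispenser with one unrestricted block. Give each clause a token, with a leaf as target. The tree path to this leaf is a route with label $(i,b)$ whenever setting variable $i$ to $b$ satisfies the clause. A plan then yields a satisfying assignment. The converse holds because no route passes through another token's target.

For the other cases, a *comparison* of $\beta_u(i)$ with $\beta_{u'}(i')$ at a high vertex $z$ consists of two tokens $\tau_0,\tau_1$, said to have *index* $i$. Token $\tau_b$ has a route from $u$ labelled $(i,b)$ and a route from $u'$ labelled $(i',1-b)$, both through $z$. Both tokens can be issued if and only if $\beta_u(i)=\beta_{u'}(i')$. We will use at most $n$ vertices $z$ and at most $2n^3$ tokens.

We place the targets as follows. For every non-sink, fix a successor whose height is exactly one less, and follow these successors from each $z$. For $0\le h<2n^4$, the number of vertices of height $h$ on these paths lies between 1 and $n$ and is non-decreasing in $h$. It is therefore constant on one of $n$ consecutive windows of $2n^3$ heights. Call the parts of the paths in this window *tails*. Any two tails are equal or disjoint.

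Order all tokens by index, breaking ties arbitrarily. In this order, give each token the last unassigned vertex on the tail of its vertex $z$, and let its routes follow the fixed successors after $z$. Since heights decrease along a route, it meets the window only in its own tail. Sending a token therefore never overwrites the target of an earlier token.

*Case (W2).* Make the $j$th source a dispenser with one block, required to satisfy clause $j$. For each tree edge $\{u,u'\}$ and each $i$, compare $\beta_u(i)$ with $\beta_{u'}(i)$ at the given high vertex. In any plan all strings are equal, so they satisfy $F$. Conversely, let all dispensers follow one satisfying assignment. For $i=1,\dots,n$, advance them to bit $i$ and send the tokens of index $i$ in order. Then move the dispensers to their goals.

*Case (W3).* Make $u_0,\dots,u_d$ dispensers with $n$ blocks, where block $j$ must satisfy clause $j$. Using the paths in the witness, compare

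- $\beta_{u_j}(i)$ with $\beta_{u_{j-1}}(i)$ at $z_j$, for $1\le j\le d$ and $1\le i\le n^2$, and
- $\beta_{u_d}(i)$ with $\beta_{u_0}(i-n)$ at $z_0$, for $n<i\le n^2$, where the routes for the second bit pass through $Q$.

In any plan the strings are equal and have period $n$. Their common block satisfies every clause.

Conversely, let $\beta$ consist of $n$ copies of a satisfying assignment. In round $i=1,\dots,n^2$, first advance all dispensers to bit $i$. Next send the tokens of index $i$ in order. If $i>n$, one of them is the token $\tau_{1-\beta(i)}$ of the second kind of comparison, and it is sent onwards from $q_n$. All the others use routes that avoid $Q$. Then shift the waiting tokens one vertex along $Q$, foremost first. Finally, if $i+n\le n^2$, send from $u_0$ to $q_1$ the token $\tau_{1-\beta(i)}$ of the second kind with index $i+n$. It will be at $q_n$ when round $i+n$ starts, and is the token needed then because $\beta(i+n)=\beta(i)$. Moving the dispensers to their goals completes the plan. □

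**Corollary 9.** *$\mathsf{PlanExist}_1$ is **NP**-complete for each of $\mathbf S^{\rm out}$, $\mathbf B$ and $\mathbf Y$.*

*Proof.* Let $m=2n^4+1$. Then $S^{\rm out}_m$ has a witness (W1), $B_m$ has a witness (W2) with the high vertex $p_1$, and $Y_m$ has a witness (W3) with $d=0$ and $z_0=p_1$. Membership in **NP** was shown in Section 3. □

The hardness of out-stars is Lemma 5 of Bäckström and Jonsson (2013).

## 5. Planning with Small Trunks

We first solve a single trunk that must supply a short sequence of facts to the rest of the graph. We then combine the trunks with the light vertices.

### 5.1 Preparatory Results

A *local run* of $X\subseteq V$ is a sequence of operators that mention $X$ and are applicable in turn when all conditions outside $X$ are ignored. An operator on an edge leaving $X$ is then only a test, and one on an edge entering $X$ is an unconditional assignment. A local run is *complete* if it leads from $\mathsf{init}$ to $\mathsf{goal}$, both restricted to $X$. For any partition of $V$, a sequence is a plan exactly when its projection to each part is a complete local run.

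A *pipe* is a directed path $p_1,\dots,p_L$ whose only other incident edges are one edge entering $p_1$ and one leaving $p_L$. The *input* and *output* of a local run of a pipe are its subsequences of operators on these two edges. We write a state of the pipe as a word of $L$ facts, **in the order $p_L,\dots,p_1$**.

Form a layered graph as follows. Layer 0 contains the input operators, layer $i$ contains the facts of $p_i$ for $1\le i\le L$, and layer $L+1$ contains the output operators. There is an arc from each input operator to its postcondition, and an arc to each output operator from its precondition. Each operator $\langle f;g\rangle$ within the pipe gives an arc from $f$ to $g$.

Let $T$ be the nondeterministic finite transducer with one register, initially empty, and the following moves.

- *Read:* load the next input letter into the register.
- *Advance:* move the register content along an arc within its layer.
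- *Emit:* output either the register content, or the end of a walk from it whose first arc leads to the next layer. The register is unchanged.

**Lemma 10.** *Let $c,c'$ be states of a pipe, let $x$ be a word of input operators and let $y$ be a word of output operators.*

1. *If a local run leads from $c$ to $c'$ with input $x$ and output $y$, then $T$ can translate $cx$ into $yc'$.*
2. *If $T$ can translate $cx$ into $yc'$, then some local run leads from $c$ to $c'$ with output $y$, and with an input obtained by replacing each letter of $x$ by zero or more copies of itself.*

*Proof.* 1) We use induction on the run. For the empty run, read and emit each letter of $c$. Now suppose that $T$ translates $cx$ into $yc'$, let $c'_i$ be the fact of $p_i$ in $c'$, and append one step.

For an input operator, omit the emission of $c'_1$, and finish by reading the operator and emitting its postcondition. For an output operator, emit it just before $c'_L$, using the walk to $c'_L$ extended by one arc. For an operator on $(p_i,p_{i+1})$, emit its postcondition just before $c'_i$ in the same way, and omit the emission of $c'_{i+1}$.

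It remains to consider an internal operator $\langle c'_i;g\rangle$. If $c'_i$ was emitted by a walk from a lower layer, extend that walk to $g$. Otherwise $c'_i$ was the register content, and we advance to $g$ before emitting. All later output letters lie below layer $i$. Hence only advances can follow before the next read, and we omit them.

2) First delete every advance that is not followed by an emission before the next read or the end. Then simulate $T$ from the state $c$. Do nothing for a read, apply the internal operator for an advance, and apply the operators along the walk for an emission.

While the register is in layer $i$, we write only layers $i$ and above, and layer $i$ only by advances. The letters of $c$ are read in decreasing order of layers, before those of $x$. Hence a fact in the register is always true, and all operators are applicable. The output is $y$, and each letter of $x$ is applied once for every emission made from it.

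When $c'_i$ is emitted, it is true. All later emissions end below layer $i$, so all later advances lie below layer $i$ too. Thus $c'_i$ is never overwritten, and the final state is $c'$. □

The point of this lemma is that $T$ never stores a state of the pipe. Such states occur only as words, which can be passed letter by letter from one copy of $T$ to the next.

**Lemma 11.** *Let $CG(\Pi)$ be connected with at most $k$ non-relays, and let $f_1,\dots,f_r$ be facts. We can decide in time $(N+r)^{O((k+r)^2)}$ whether there is a plan and times $t_1\le\dots\le t_r$ such that each $f_j$ is true at time $t_j$.*

*Proof.* Mark the non-relays and the variables of $f_1,\dots,f_r$. Call the components induced by the marked vertices *junctions*. The components induced by the unmarked vertices are pipes. We refer to junctions and pipes as *pieces*, and to edges between pieces as *links*. Every link is a bridge, so the pieces form a tree. There are at most $k+r$ junctions, and fewer pipes.

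A *phased run* of a piece is a complete local run with $r+1$ markers $\#$ inserted, the last one at the end. We require $f_j$ to be true at the $j$th marker if its variable belongs to the piece. The *word* of the run on an incident link consists of the markers and the operators on that link.

We use the following elementary fact.

(∗) Two words over alphabets $\Sigma$ and $\Sigma'$ with the same projection to $\Sigma\cap\Sigma'$ are projections of a single word over $\Sigma\cup\Sigma'$.

Adding pieces one at a time along the tree, (∗) shows that the required plan exists if and only if the pieces have phased runs that agree on the word of every link.

We describe each piece by a finite automaton whose transitions are silent or labelled $(e,a)$, where $e$ is an incident link and $a$ is a letter of its word. The automaton of a junction stores the values of its variables and the number of markers. At each marker it produces $(e,\#)$ for its links $e$, one after another. It thus accepts exactly the tuples of link words of its phased runs.

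For a pipe, write the link words as $x_1\#\cdots x_{r+1}\#$ and $y_1\#\cdots y_{r+1}\#$. Let $c_0$ be its initial state, let $c_j$ be its state at the $j$th marker, and consider
$$W_j=y_1\#\cdots y_j\#\;c_j\;x_{j+1}\#\cdots x_{r+1}\#.$$
We pass from $W_{j-1}$ to $W_j$ with a transducer $T_j$. It copies its input through the first $j-1$ markers and runs $T$ on the following segment $c_{j-1}x_j$. It checks that the output of $T$ has the form $y_jc_j$, inserting a marker between these two parts. It then discards the next input marker and copies the rest.

Compose $T_1,\dots,T_{r+1}$ with a first transducer that prefixes $c_0$, and a last one that checks $c_{r+1}$ against the goal and erases it. Each has $(N+r)^{O(1)}$ states, so the product construction for composition (Elgot & Mezei, 1965) gives $(N+r)^{O(r+1)}$ states. This is the automaton of the pipe.

By Lemma 10(1), it accepts the link words of every phased run. By Lemma 10(2), any pair it accepts comes from a phased run, after some input operators have been repeated or omitted. These operators are only tests for the junction that feeds the pipe. That junction can make the same repetitions and omissions without changing its other link words.

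The required plan therefore exists if and only if there is a choice of link words accepted by all the automata. By (∗) again, this holds exactly when their product accepts some word, where a letter $(e,a)$ is taken jointly by the two automata at $e$. The product has $(N+r)^{O((k+r)^2)}$ states, and we test it by graph search. □

### 5.2 The Algorithm

The remaining step adapts the time-stamped constraint encoding of Brafman and Domshlak (2006). Lemma 11 lets us treat a whole trunk as one constraint variable.

**Theorem 13.** *Plan existence for an instance with simple operators, whose causal graph has trunk size $k$ and treewidth $w$, can be decided in time $N^{O(k^4+k^2w)}$.*

*Proof.* Partition $V$ into *regions*, namely the $k$-trunks and the strong components of $k$-light vertices. An operator is *crossing* if its edge joins two regions. Such an edge always enters a light region, and every region has edges to at most $k$ others. By Lemma 2, a shortest plan has at most $k|V|$ crossing steps, of which at most $r=k^2+k$ involve any given region.

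A *schedule* for a region $X$ is a partial function, with at most $r$ entries, from the time stamps $1,\dots,k|V|$ to crossing operators involving $X$. It is *feasible* if these operators, in order, are exactly the crossing operators of some complete local run of $X$. Each region has $N^{O(k^2)}$ schedules. A light region has at most $k$ variables, so feasibility can be tested by searching its state space. For a trunk, all crossing operators are tests, and Lemma 11 decides feasibility in time $N^{O(k^4)}$.

Form a constraint satisfaction problem with one variable per region, ranging over its feasible schedules. Adjacent regions must have the same entries for the operators between them.

A shortest plan gives a solution if we number its crossing steps. Conversely, given a solution, fix a corresponding local run of each region. Execute the crossing steps in order of their time stamps. Before each, execute the pending non-crossing steps of its two regions. Distinct crossing steps with the same stamp involve disjoint regions, so their order is irrelevant. Finishing all local runs then gives a plan.

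Regions are connected, so the constraint graph is a minor of $U(CG(\Pi))$ and has treewidth at most $w$. We can thus find a tree decomposition and solve the problem in time $N^{O(k^2(w+1))}$ (Arnborg, Corneil, & Proskurowski, 1987; Freuder, 1990). □

In particular, in-stars, directed paths and fences are tractable for simple operators.

## 6. Weakly Minor-Closed Classes

Bäckström and Jonsson (2013) point out two drawbacks of minor closure: it introduces disconnected graphs, and it does not preserve acyclicity. The following closure avoids both.

**Definition 14.** A class $\mathcal C$ is *weakly minor-closed* if it contains every connected minor $H$ of every $G\in\mathcal C$, except possibly when $G$ is acyclic and $H$ is not.

Such classes are SP-closed, so with two preconditions they are **NP**-hard as soon as their components are unbounded. For simple operators we need the following structural result.

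**Lemma 15.** *Let $m\ge3$ and let $G$ have none of $S^{\rm out}_m$, $B_m$ and $Y_m$ as a minor. Suppose also that $G$ is acyclic or has neither $dC_m$ nor $bP_m$ as a minor. Then $\mathsf{tw}(G)$ and $\mathsf{trunk}(G)$ are bounded by functions of $m$.*

*Proof.* Throughout, *bounded* means bounded in terms of $m$ alone.

*Step 1: Out-neighbours and treewidth.* Since $S^{\rm out}_m$ is excluded, every connected set has fewer than $m$ out-neighbours outside it. In particular, out-trees have fewer than $m$ leaves. A vertex that reaches $mt$ vertices therefore starts a directed path with $t$ vertices.

Suppose that $U(G)$ has a minor consisting of $m$ triangles that share one vertex and are otherwise disjoint. Let $X$ represent this vertex, and let $X_i,X_i'$ represent the others in triangle $i$, named so that some edge leads from $X_i$ to $X_i'$. Then $X\cup X_1\cup\dots\cup X_m$ is connected and has $m$ out-neighbours, a contradiction. Excluding a fixed planar minor bounds the treewidth (Robertson & Seymour, 1986), so $\mathsf{tw}(G)$ is bounded. It also follows that no vertex has $2m$ neighbours on a path of $U(G)$ that avoids it.

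*Step 2: Strong components.* Suppose that $G$ is not acyclic. Then $U(G)$ has no cycle of length at least $2m$. Otherwise we could keep $m$ edges pointing the same way around it and contract the rest, obtaining $dC_m$. Similarly, no path in $U(G)$ contains $m-1$ two-way edges.

Every strong component has at most $c=2m^3$ vertices. A larger one would contain a directed path $Q$ with $2m^2$ vertices, which we divide into $m$ intervals of $2m$ vertices. Take a directed path from the last vertex of $Q$ to the first, and cut it into segments at the vertices of $Q$. Since there are no long cycles, each segment joins equal or adjacent intervals. For every $i<m$, some segment thus leads from interval $i+1$ to interval $i$. These segments and the intervals give a $bP_m$ minor, a contradiction.

The bounds on strong components and two-way edges hold trivially if $G$ is acyclic.

Now let $k\ge m(c+m)$ and let $K$ be a $k$-trunk. We will bound its reduced size independently of $k$, which proves the lemma. By Step 1, $K$ has fewer than $m$ exits, and each of its vertices starts a directed path with $c+m$ vertices.

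*Step 3: Branching.* Take a strong component of $K$ with no edge to the rest of $K$, and follow such a path from it. Once the path leaves this component, it contains only light vertices. Hence some $z\in K$ has an edge to the start of a directed path with $m$ vertices outside $K$.

In any spanning tree of $U(K)$, remove the degree-one vertices other than $z$. The remaining set is connected. Fewer than $m$ of the removed vertices are its out-neighbours. Fewer than $m$ are its in-neighbours, since $B_m$ is excluded. Every spanning tree thus has fewer than $2m$ vertices of degree one.

We now use a standard argument (cf. Kleitman & West, 1991). Every forest in $U(K)$ extends to a spanning tree. Hence $U(K)$ has maximum degree below $2m$. Moreover, it has no $2m$ vertices of degree at least three at pairwise distance at least three, since their stars would form a forest. The number of vertices of degree other than two is therefore bounded. So is the number of *threads*, that is, components induced by the vertices of degree two.

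*Step 4: Cycles.* Every cycle of $U(K)$ has length below $2m+2$. By Step 2, we need only consider acyclic $G$. Suppose that there is a cycle of length at least $2m+2$, and let $z$ be its last vertex in a topological order. Both its edges at $z$ enter $z$, so they point in opposite directions around the cycle. Choose $m+1$ edges with the same direction, including one of these two. Keep them and the other edge at $z$, and contract the rest of the cycle. A directed path with $m$ vertices starting at $z$ does not meet the cycle again. Adding it gives $Y_m$, a contradiction.

*Step 5: Non-relays.* Threads that lie on cycles have bounded length. In any other thread, a non-relay is incident with a two-way edge, or is a sink or a source of $K$. The number of two-way edges there is bounded by Step 2. Each sink of $K$ has an edge to an exit, and each exit has fewer than $2m$ neighbours on the thread. This bounds the number of sinks. Between any two sources on the thread lies a sink or a two-way edge, which bounds the number of sources. □

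**Theorem 16.** *Let $\mathcal C$ be weakly minor-closed. If $\mathcal C$ contains one of the classes*
$$\mathbf S^{\rm out},\quad \mathbf B,\quad \mathbf Y,\quad \mathbf{dC},\quad \mathbf{bP},$$
*then $\mathsf{PlanExist}_1(\mathcal C)$ is **NP**-hard. Otherwise it is solvable in polynomial time.*

*Proof.* Hardness follows from Lemmas 5 and 6 and Corollary 9. Otherwise $\mathcal C$ misses a member of each class, and by closure it misses all later members too. Choose $m$ such that it misses all five graphs with index $m$. Every $G\in\mathcal C$ then satisfies the assumptions of Lemma 15, and Theorem 13 applies. □

For acyclic classes only the first three families matter, and the hard cases are **NP**-complete. For minor-closed classes $\mathbf Y$ can be omitted, since $dC_m$ is a minor of $Y_m$.

In general all five are needed, since the closure of one family contains none of the others. Indeed, connected minors of out-stars are out-stars, and those of brooms are polytrees of outdegree at most one. Those of directed cycles have indegree and outdegree at most one, and those of two-way paths have a path as underlying graph. The closure of $\mathbf Y$ consists of acyclic graphs of degree at most three.

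The tractable classes include the polytrees with a bounded number of degree-one vertices. They also include the acyclic orientations of cycles, which lie close to the borderline. Such a graph can be turned into a directed cycle by reversing edges, or into a bypass by attaching a path to a sink, and both changes lead to hard classes.

## 7. Beyond Closed Classes

For acyclic graphs, a large trunk size implies hardness without taking any minors. The counting of leaves below resembles arguments for the directed maximum-leaf problem (Daligault, Gutin, Kim, & Yeo, 2010).

**Lemma 17.** *Let $n\ge2$. Given an acyclic graph $G$ with $\mathsf{trunk}(G)>16n^5$, we can find an $n$-witness in a subgraph of $G$ in polynomial time.*

*Proof.* Let $k=16n^5$ and take a $k$-trunk $K$ of reduced size greater than $k$. We make a sequence of polynomial-time tests and stop when one gives a witness.

*Heights and degrees.* For each $v\in K$, compute an out-tree spanning the vertices reachable from $v$. If it has $n$ leaves, we have (W1). Otherwise $v$ has height at least $k/n$, so we may assume that all vertices of $K$ are high. A vertex of outdegree at least $n$ gives (W1). A vertex of $K$ with indegree at least $n$ gives (W2), in the subgraph formed by $n$ incoming edges and a longest outgoing path. We may thus assume that all indegrees and outdegrees in $K$ are below $n$.

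*Sources.* The sources of $K$ are sources of $G$. For every $v\in K$, choose a source $s(v)$ that reaches $v$. Join two sources if they reach a common vertex of $K$. For each edge $(v,v')$ of $K$, the sources $s(v)$ and $s(v')$ are equal or joined, so this auxiliary graph is connected. If it has at least $n$ vertices, a subtree gives (W2). Assume that it has fewer.

*Branching.* Choosing an in-neighbour $\pi(v)$ for every non-source $v\in K$ gives a spanning forest of fewer than $n$ out-trees. Any such forest with $n^2$ leaves gives (W1), so assume that those we construct have fewer. Attaching the exits as leaves shows in the same way that there are fewer than $n^2$ exits.

Fix $\pi$. Fewer than $n^2$ vertices have several children, and fewer than $2n^2$ have siblings. Let $Z$ be the set of vertices of indegree at least two that have no siblings. For each $v\in Z$, choose a second in-neighbour $\pi'(v)$. Say that $v'\in Z$ *blocks* $v\in Z$ if $\pi'(v')=\pi(v)$. Each vertex blocks at most one other, so the graph of this relation can be greedily 3-coloured. Replace $\pi$ by $\pi'$ on the largest colour class. The old parents of its members all become leaves, and hence $|Z|<3n^2$.

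Thus fewer than $5n^2$ vertices have indegree at least two, and fewer than $5n^3$ edges of $K$ lie outside the forest. Call a vertex *plain* if it has indegree and outdegree one in $K$. Fewer than $n+2n^2+10n^3\le12n^3$ vertices are not plain, so the plain vertices form fewer than $12n^4$ maximal directed paths. On each of these, either all vertices are relays or none is. Since
$$n^2+12n^3+12n^5\le k,$$
there is a directed path $Q$ consisting of $n$ plain non-relays.

*The queue.* The edges at $Q$ are not bridges. Hence $U(K)-Q$ has a path from the successor of $Q$ to the predecessor of $Q$. On it, take the last descendant of $Q$ and the first ancestor of $Q$ after that. Write the subpath between them in reverse, as $y_0,\dots,y_e$. Then $y_0$ is an ancestor of $Q$, $y_e$ is a descendant, and the interior vertices are neither. Since $G$ is acyclic, $e\ge1$, and the end edges are directed as $(y_0,y_1)$ and $(y_{e-1},y_e)$.

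For $0\le i<e-1$, both $s(y_i)$ and $s(y_{i+1})$ reach the head of the edge between $y_i$ and $y_{i+1}$. This head is an interior vertex, so all directed paths into or out of it avoid $Q$. Shorten the sequence $s(y_0),\dots,s(y_{e-1})$ by cutting out the parts between repetitions. This gives distinct sources $u_0,\dots,u_d$, with $d<n$, and corresponding heads $z_1,\dots,z_d$.

Finally, put $z_0=y_e$. It cannot reach $Q$. It is reachable from $u_d$ through $y_{e-1}$, avoiding $Q$, and from $u_0$ through all of $Q$. This is a witness (W3). □

The following is a counterpart, for simple operators, of Theorems 21 and 24 of Bäckström and Jonsson (2013). It applies, for instance, to arbitrary classes of polytrees.

**Theorem 18.** *Let $\mathcal C$ be a class of acyclic graphs of bounded treewidth, and let $t(\ell)$ be the largest trunk size of a member with at most $\ell$ vertices.*

1. *If $t$ is bounded, then $\mathsf{PlanExist}_1(\mathcal C)$ is in **P**.*
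2. *If $t(\ell)\le\ell^{o(1)}$, then it is not **NP**-hard unless ETH fails.*
3. *If $t(\ell)\ge\ell^{\varepsilon}$ for some $\varepsilon>0$ and all large $\ell$, then it is not in **P** unless the polynomial hierarchy collapses. This part needs no bound on the treewidth.*

*Proof.* 1) This follows from Theorem 13.

2) Theorem 13 gives the running time $2^{N^{o(1)}}$. A polynomial reduction from 3SAT would then decide formulae of order $n$ in time $2^{n^{o(1)}}$.

3) For every $n$, the class contains a graph with polynomially many vertices and trunk size above $16n^5$. With this graph as advice, Lemmas 17 and 8 reduce formulae of order $n$ to $\mathsf{PlanExist}_1(\mathcal C)$. A polynomial algorithm would give $\mathbf{NP}\subseteq\mathbf P/\mathrm{poly}$, which collapses the hierarchy (Karp & Lipton, 1980). □

We can now see why Theorem 16 needs more than SP-closure.

**Proposition 19.** *If ETH holds, then $\mathsf{PlanExist}_1(\mathcal C)$ is **NP**-intermediate for some SP-closed class $\mathcal C$ of polytrees.*

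*Proof.* Let $G_j$ consist of a directed path with $j^6$ vertices and $2^j$ sources pointing to its first vertex. Let $\mathcal C$ contain these graphs, all in-stars and all polypaths. It is SP-closed, since its members have outdegree at most two, so their out-stars are polypaths.

For large $j$ we have $j^6\le\mathsf{trunk}(G_j)\le j^6+1$. The problem is in **NP**, and it is not **NP**-hard by Theorem 18(2). By Lemmas 17 and 8, a formula of order $n$ can be encoded on some $G_j$ with $j=O(n^{5/6})$. A polynomial algorithm would decide it in time $2^{O(n^{5/6})}$, contradicting ETH. □

## 8. Discussion

With two preconditions, the tractability of a weakly minor-closed class depends only on the size of its components. With one precondition, their shape and orientation matter, and exactly five families account for all hardness.

Treewidth cannot be dropped from Theorem 13. Satisfiability remains **NP**-hard when each variable occurs in at most four clauses (Tovey, 1984). Using one source that commits to a truth value for each variable, and one sink for each clause, gives hard instances of trunk size at most 5. We have not classified classes without closure that have unbounded treewidth or contain cycles.

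Three further questions remain. Our reductions use growing domains, so a fixed domain size may give more tractable classes. We have not determined which of the hard cyclic classes are in **NP**. Finally, the transducer of Lemma 10 may repeat work that a shortest plan would share, so our algorithm does not settle the complexity of optimal planning.
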